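# Optimal execution in a FIFO limit order book with moving prices and a square-root law in the participation rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to buy a block of shares with limit and market orders in a limit order book with a one-tick spread. The quotes track a Brownian efficient price with linear permanent impact, and the best bid is a first-in-first-out queue with cancellations that never empties. The trader may post and cancel any number of orders instantly and for free, and moves the efficient price only by trading. Over long horizons we solve this problem explicitly: exactly when there is no permanent impact, and otherwise up to a second-order error at low participation rates. The solution gives a closed-form temporary impact function for low participation rates. In deep books it is the square root of the participation rate, with an explicit coefficient. At the lowest rates, time priority changes the exponent from 1/2 to 1/4. Both laws persist up to constant factors on finite horizons that contain enough trades and price changes, even when volatility and order flow depend arbitrarily, within fixed bounds, on the history of the market.

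## 1. Introduction

An execution algorithm works on two time scales. A scheduler chooses how fast to trade, and a micro-trader turns that speed into limit and market orders. The scheduler relies on a *market impact model*, typically a linear permanent term plus a temporary term proportional to a power of the participation rate. The power is fitted to data and is often set to 1/2. The temporary term is meant to describe the cost that the micro-trader achieves, so it should be derivable from the micro-trader's problem.

Maglaras, Moallemi and Zheng (2015), henceforth MMZ, proposed such a derivation. They solved the micro-trader's problem in a fluid queueing model and used its value as an impact model. In their book the price stays fixed unless the trader moves it. The resulting formula contains no volatility, which enters their regressions as a proxy for the tick size. It also contains no power law, and the square-root model appears in their study only as a competing benchmark.

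We carry out their program in a stochastic book whose price moves. The value of a fill then depends on when it occurs, and the first-in-first-out (FIFO) rule limits the trader's control over that time. We assume a one-tick spread, quotes that track an observable continuous efficient price, linear permanent impact, and a bid queue that never empties. Posting and cancelling are free, instantaneous and unlimited, and do not move the efficient price. Our contributions are the following.

(a) We solve the long-horizon problem over all buying policies that use market orders and any number of limit orders at the best bid. The solution keeps orders spread through the queue and cancels those at the front by an explicit threshold rule. It is exact without permanent impact. With permanent impact we give an explicit error bound, valid up to an explicit trading rate (Theorem 1).

(b) We obtain the temporary cost at low participation in closed form (Theorem 2). Let $\phi$ be the trader's rate as a fraction of the rate of market sell orders. In the deep-book scaling of MMZ, the cost per share is
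$$\tfrac23\,\sigma\sqrt{\phi/R}+O(\phi).$$
Here $\sigma$ is the volatility, and $R$ is the rate of upward price moves that occur after the queue ahead of the trader has drained. Thus a square-root model is itself the value of a queueing control problem. In a book of fixed depth the exponent falls to $1/4$ as $\phi\to0$, and one elementary function describes the crossover.

(c) We show that the exponents do not depend on Poisson flows, constant volatility or an infinite horizon. Bounds that match up to constants hold when these rates vary within fixed factors, possibly in reaction to the trader. They require low participation and logarithmically many trades and price changes (Theorem 3).

Our law concerns cost as a function of the participation rate. We make no claim about the related empirical law under which price displacement grows as the square root of order size regardless of duration.

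**Literature review.** Queueing models of the order book were developed by Cont et al. (2010), Cont and de Larrard (2013) and Huang et al. (2015). The closest work on execution is MMZ, from whom we take the question, the FIFO queue with proportional cancellations, and its draining time. Moallemi and Yuan (2016), Donnelly and Gan (2018) and Lehalle et al. (2018) value or control the queue position of a resting order when prices move. Guéant et al. (2012), Bayraktar and Ludkovski (2014) and Barzykin et al. (2026) execute many shares passively, but replace the queue by a prescribed fill intensity. We know of no earlier explicit solution that combines many resting orders, time priority and a diffusive price.

Our quotes follow the uncertainty-zone mechanism of Robert and Rosenbaum (2011). Linearity of permanent impact is motivated by Huberman and Stanzl (2004). Amaral (2026) trades the gap between quotes and an efficient price using market orders. Mastromatteo (2014) shows that conditioning trades on the state of the book can create an apparent impact. Holding several orders to preserve priority is a familiar trading practice, and our proofs use standard Lagrangian and verification arguments.

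Concave temporary impact was estimated by Almgren et al. (2005), and concavity has several theoretical explanations. Chacko et al. (2008) price immediacy as an option. Durin et al. (2023) obtain a square root at high participation when an arbitrageur responds quadratically to a signal. Nadtochiy (2020) derives asymptotic concavity for a VWAP order from the distribution of an efficient price within the tick. Tóth et al. (2011) and Donier et al. (2015) obtain a square root from a density of latent orders that vanishes linearly at the price. We use the same fact about diffusions near an absorbing boundary. In our case it applies to the time that the efficient price spends near a quote change, and optimal execution is what confines trading to that region.

Section 2 describes the book and Section 3 the execution problem. Section 4 solves it, Section 5 derives the impact model, and Section 6 establishes its robustness. Proofs are in the Appendix.

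## 2. The Limit Order Book

### 2.1. Prices and Queues

All orders are for one share. A block is a group of consecutive orders.

**Prices.** The tick size is $\delta$, the best bid is $B_t$, and the best ask is $B_t+\delta$. If the trader has bought $X_t$ shares, the efficient price is
$$S_t=S_0+\sigma W_t+\lambda X_t,$$
where $W$ is a standard Brownian motion, $\sigma>0$, and $\lambda\in[0,\delta)$ is the permanent impact per share.

Fix $\eta>0$. Both quotes rise one tick when $S$ is at least $\eta$ above the ask (an *uptick*). They fall one tick when $S$ is $\eta$ below the bid (a *downtick*). The distance to the next uptick is
$$Y_t:=B_t+\delta+\eta-S_t\in(0,L),\qquad L:=\delta+2\eta .$$
An uptick adds $\delta$ to $Y$, and a downtick moves $Y$ from $L$ to $2\eta$. We write $y_*:=\min\{\delta,2\eta\}$.

When $\lambda>0$, buying $\lceil Y_t/\lambda\rceil$ shares lifts the ask, and each further tick takes about $\delta/\lambda$ shares. These quantities play the roles of the best-ask queue and the equilibrium depth in MMZ. Their deterministic net replenishment of the ask is replaced here by driftless noise.

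**The bid queue.** We call the limit orders of other participants *outside orders*. At time 0 and after each price change, the best bid holds $Q\ge1$ outside orders. More join the back as a Poisson process whose rate is immaterial. Each is cancelled at rate $\gamma>0$. Market sell orders arrive at rate $\mu>0$ and execute the first order in the queue. These clocks are independent of each other and of $W$.

**Assumption 1 (Nonempty Queue).** *When the last outside order leaves the best bid, a new one joins the back of the queue at once.*

### 2.2. Time Scales

An outside order at the front leaves at rate $\nu:=\mu+\gamma$. The time for $k$ outside orders ahead of the trader to be reduced to one is a sum $\tau_k$ of independent exponential variables with rates $\mu+\gamma j$, $j=2,\dots,k$. In particular $\tau_1=0$, and
$$\mathsf E\tau_Q\le t_{\rm drain}:=\frac1\gamma\log\Big(1+\frac{\gamma Q}{\mu}\Big),$$
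which is the draining time of MMZ.

Without the trader, a price level lasts $\bar\tau:=2\eta\delta/\sigma^2$ on average. Start a Brownian motion of volatility $\sigma$ at $\delta$ or $2\eta$ with equal probability, and kill it when it leaves $(0,L)$. Let $\omega$ be its sub-probability law at an independent time $\tau_Q$, and set
$$q:=\omega\big((0,L)\big),\qquad R:=\frac{q}{2\bar\tau}. \tag{1}$$
Thus $q$ is the probability that a price level outlasts the drain. By symmetry, $R$ is the rate of upticks that occur after the drain.

## 3. The Optimal Execution Problem

The trader must buy $C$ shares during $[0,T]$, and observes $Y$ and the bid queue.

**Assumption 2 (Order Placement).** *The trader may post any number of buy orders at the best bid and cancel any of them, instantly and at no cost. New orders join the back of the queue. The trader's resting orders are withdrawn at each price change and when $C$ shares have been bought.*

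Unlike MMZ, we allow the posted quantity to exceed the quantity that remains to be bought.

**Definition 1 (Admissible Policy).** *A policy is admissible if it is nonanticipating, takes finitely many actions almost surely, never sells, and satisfies $X_T=C$. Its actions are postings, cancellations and market buy orders. Market orders execute one share at a time at the prevailing ask.*

**Objective function.** The trader minimizes the implementation shortfall $\overline{IS}$, the expected average purchase price less the initial mid-price. Let $Y^{(j)}$ be the value of $Y$ just before the $j$th purchase, and define its *excess cost*
$$c_j:=Y^{(j)}+\delta\cdot\mathbf 1\{\text{the purchase is a market order}\}\in[0,L+\delta].$$

**Lemma 1 (Cost Decomposition).** *For every admissible policy,*
$$\overline{IS}=-\frac\delta2-Y_0+\frac{\lambda(C-1)}2+\frac1C\,\mathsf E\sum_{j=1}^Cc_j. \tag{2}$$

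Only the last term depends on the policy. We denote its infimum by $H(C,T)$ and call it the *temporary cost*. We write $v=C/T$ for the trading rate and $\phi=v/\mu$ for the participation rate.

## 4. The Optimal Execution Policy

We attach a shadow price $\theta$ to each share and study the surplus
$$U_t:=\sum_{j\le X_t}(\theta-c_j).$$
There are three steps. We reduce the queue to one integer, value the first place in it (Lemma 2), and bound the surplus of every policy (Lemma 3).

Let the *position* $k_t$ be the number of outside orders ahead of the trader's first order. If the trader has no resting order, $k_t$ counts all outside orders. Between price changes, $k_t$ can fall only when one of these orders leaves. A trader at position 0 can avoid a fill only by cancelling. The following policy ensures that this costs just one place.

**Definition 2 (Stacking Policy).** *The stacking policy with threshold $b$ acts as follows:*

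*(i) At time 0 and after each price change, post a block of $C$ shares. Post another immediately behind every outside order that joins later.*

*(ii) Whenever $k_t=0$ and $Y_t\ge b$, cancel all own orders ahead of the first outside order.*

*(iii) At time $T$, buy any remaining shares with market orders.*

Step (ii) always leaves the trader at position 1. We also use a version with *unlimited demand*, which has infinite blocks and never stops.

The advantage of position 0 over position 1 lasts only until the leading outside order would have left. This suggests an optimal stopping problem with running reward $\mu(\theta-Y_t)$ and discount rate $\nu$. Put $\xi:=\sqrt{2\nu}/\sigma$ and
$$I_\theta(z):=\int_0^z(\theta-x)\sinh(\xi x)\,dx,\qquad D_\theta(y):=\frac{2\mu}{\sigma^2}\sinh(\xi y)\int_y^L\frac{I_\theta(z)^+}{\sinh^2(\xi z)}\,dz. \tag{3}$$

**Lemma 2 (Value of the First Place).** *For $\theta>0$, $I_\theta$ has a unique positive zero $b(\theta)$, and $\theta<b(\theta)\le3\theta/2$. The function $D_\theta$ is nonnegative and has a Lipschitz derivative. It vanishes at $0$, at $L$, and for $y\ge b(\theta)$. Almost everywhere on $(0,L)$,*
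$$\frac{\sigma^2}2D_\theta''-\nu D_\theta+\mu(\theta-y)\mathbf 1\{y<b(\theta)\}=0. \tag{4}$$

Set $b(0):=0$. The threshold $b(\theta)$ does not involve the queue length $Q$, which enters only through $\omega$. Define
$$G(x,y):=\frac2{\sigma^2}\frac{(x\wedge y)(L-x\vee y)}L,\qquad m(y):=\frac1{\bar\tau}\int G(x,y)\,\omega(dx),$$
and
$$\rho(\theta):=\nu\int_0^LD_\theta(y)\,m(y)\,dy,\qquad \varepsilon:=\frac{4\lambda\mu}{\sigma^2}. \tag{5}$$

**Lemma 3 (Maximal Surplus).** *The function $\rho$ is convex and continuously differentiable, with $\rho(0)=\rho'(0)=0$. Let $\theta\in[0,\delta]$. Every admissible policy, and every stacking policy with unlimited demand, satisfies*
$$\mathsf EU_T\le\rho(\theta)T+\varepsilon\theta^2\,\mathsf EX_T+8\mu\theta^2L/\sigma^2. \tag{6}$$
*The stacking policy with threshold $b(\theta)$ and unlimited demand satisfies*
$$\mathsf EU_T\ge\rho(\theta)T-\varepsilon\theta^2\,\mathsf EX_T-8\mu\theta^2L/\sigma^2. \tag{7}$$

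The term $\varepsilon\theta^2$ bounds the effect of the trader's own impact on future trading opportunities. Define
$$h_\pm(v):=\max_{0\le\theta\le\delta}\Big\{\theta\pm\varepsilon\theta^2-\frac{\rho(\theta)}v\Big\}.$$

**Theorem 1 (Optimal Policy).** *Suppose Assumptions 1–2 hold. Limits are taken as $T\to\infty$ with $C/T\to v>0$.*

*(a) For all $C$ and $T$, $\;H(C,T)\ge h_-(C/T)-8\mu\delta^2L/(\sigma^2C)$.*

*(b) If $v\le\rho(\delta)/(\delta+\varepsilon\delta^2)$, then $\limsup H(C,T)\le h_+(v)$. Stacking policies that change their threshold once suffice for this bound.*

*(c) If $\lambda=0$, then $H(C,T)\to h_-(v)=h_+(v)$ for every $v$. If also $v<\rho'(\delta)$, the stacking policy with threshold $b(\theta)$, where $\rho'(\theta)=v$, is asymptotically optimal.*

## 5. A Microstructure Market Impact Cost Model

At low participation the trader accepts fills only when $Y$ is small, and the bounds of Theorem 1 reduce to a function of one variable. For $z>0$, define $\Psi(z)$ parametrically by
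$$z=\frac{x^2}2-x\tanh\frac x2,\qquad \Psi(z)=\frac{1+x^2/3-x\coth x}{x/2-\tanh(x/2)},\qquad x>0. \tag{8}$$
The first expression increases from $0$ to $\infty$, so $\Psi$ is well defined. Set
$$F(v):=\frac{\sigma}{\sqrt{2\nu}}\,\Psi\Big(\frac{\nu v}{\mu R}\Big),\qquad K:=16(1+\varepsilon\delta)\Big(\varepsilon+\frac1{qy_*}\Big).$$

**Theorem 2 (Impact Function).** *Suppose Assumptions 1–2 hold and $KF(v)\le1$. As $T\to\infty$ with $C/T\to v>0$,*
$$\limsup\big|H(C,T)-F(v)\big|\le K\,F(v)^2. \tag{9}$$
*Moreover,*
$$\Psi(z)\sim\tfrac8{15}(24z)^{1/4}\quad(z\to0),\qquad \Psi(z)\sim\tfrac23\sqrt{2z}\quad(z\to\infty). \tag{10}$$

The constant $K$ stays bounded in the scaling that leads to the fluid bid queue of MMZ. This gives the second part of the next result.

**Corollary 1 (Fourth-Root and Square-Root Laws).** *Let $H$ denote any limit point of $H(C,T)$ as $T\to\infty$ with the participation rate tending to $\phi$.*

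*(a) In a fixed book, as $\phi\to0$,*
$$H\sim\frac8{15}\,\sigma\Big(\frac{6\phi}{\nu R}\Big)^{1/4}.$$

*(b) Replace $(\mu,Q,\lambda)$ by $(n\mu,nQ,\lambda/n)$, and let $R_\infty$ be given by (1) with $\tau_Q$ replaced by $t_{\rm drain}$. Every limit point of $H$ as $n\to\infty$ equals*
$$\frac23\,\sigma\sqrt{\frac{\phi}{R_\infty}}+O(\phi)\qquad\text{as }\phi\to0.$$

Combining (2) and (9) gives the market impact model for long horizons and low participation:
$$\overline{IS}\approx-\frac\delta2-Y_0+\frac{\lambda(C-1)}2+\frac{\sigma}{\sqrt{2(\mu+\gamma)}}\,\Psi\Big(\frac{(\mu+\gamma)\,C}{\mu RT}\Big). \tag{11}$$
Its terms can be read as follows.

(a) *Spread, state and permanent impact.* The first two terms are the shortfall of an ideal fill, at the bid just before an uptick. The third is the usual permanent cost.

(b) *The square root.* The fraction of time during which the queue has drained and $Y<\theta$ is about $R\theta^2/\sigma^2$. To capture a fraction $\phi$ of the sell flow, the trader must therefore accept fills up to $\theta=\sigma\sqrt{\phi/R}$. Their average excess cost is $2\theta/3$.

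(c) *The fourth root.* A trader at the front cannot wait without being exposed to fills. When visits to $\{Y<\theta\}$ are brief compared with $1/\nu$, a cheap fill needs two events in quick succession: one to bring the trader to the front and one to execute the order. The fill rate is then of order $\theta^4$.

(d) *Queue length and depth.* The queue length enters (11) only through $R$. The regime is determined by $z=\phi\nu/R$. The local exponent $d\log\Psi/d\log z$ is about $0.30$ at $z=0.5$, $0.42$ at $z=7.6$ and $0.48$ at $z=40$. The square root applies when $R/\nu\ll\phi\ll1$, a range that widens as the book is scaled up.

MMZ report that macroscopic models fit better in deep books. This agrees in direction with (d), although their regressions do not identify the exponent.

## 6. Robustness

In practice volatility is random, sell orders are scarcer before an uptick, and other participants react to displayed size. A trader may also be unwilling to display large blocks. We now allow for these features on a finite horizon.

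**Assumption 3 (Bounded Variation of Rates).** *Fix $\Gamma\ge1$. The efficient price satisfies $dS_t=\sigma_t\,dW_t+\lambda\,dX_t$. Market sell orders have intensity $\mu_t$, and outside order $i$ is cancelled with intensity $\gamma^i_t$. No two of these events coincide. The rates are predictable, may depend on the entire history including the trader's orders, and satisfy*
$$\sigma_t^2/\sigma^2,\quad \mu_t/\mu,\quad \gamma_t^i/\gamma\ \in\ [1/\Gamma,\Gamma].$$
*Outside orders arrive according to any adapted nonexplosive process. Each price level starts with between $1$ and $Q$ of them.*

The quantities $\nu$, $\bar\tau$, $t_{\rm drain}$ and $\phi$ are computed from the reference values $\sigma,\mu,\gamma,Q$.

The *thin* stacking policy uses blocks of one share, and cancels the later of two own orders whenever they become adjacent. Its resting volume never exceeds the outside volume by more than one share.

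**Theorem 3 (Robustness of the Exponents).** *Suppose Assumptions 1–3 hold, and that $\eta/\delta$, $\delta/\eta$, $\lambda\mu\delta/\sigma^2$ and $t_{\rm drain}/\bar\tau$ are at most $\Gamma$. Let*
$$f:=\max\Big\{\delta\sqrt\phi,\ \Big(\frac{\phi\,\delta^2\sigma^2}{\nu}\Big)^{1/4}\Big\},\qquad\phi=\frac C{\mu T}.$$
*There is a constant $K_\Gamma$, depending only on $\Gamma$, such that whenever $f\le\delta/K_\Gamma$ and $\min\{C,\,T/\bar\tau\}\ge K_\Gamma\log(\delta/f)$,*
$$f/K_\Gamma\le H(C,T)\le K_\Gamma f.$$
*A thin stacking policy achieves the upper bound.*

The bound on $t_{\rm drain}/\bar\tau$ says that queueing delays are at most comparable to the life of a price level. The bound on $\lambda\mu\delta/\sigma^2$ says that the volume sold during that life is at most comparable to the depth $\delta/\lambda$.

The theorem retains a continuous efficient price, unit order sizes and zero latency. Relaxing any of these may change the cost at the lowest participation rates.

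## A. Proofs

For bounded $g\ge0$, write $Gg(x)=\int_0^LG(x,y)g(y)\,dy$. This function is concave, vanishes at $0$ and $L$, and satisfies
$$\frac{\sigma^2}2(Gg)''=-g,\qquad 0\le Gg\le\frac2{\sigma^2}\int_0^Ly\,g(y)\,dy,\qquad|(Gg)'|\le\frac2{\sigma^2}\int_0^Lg(y)\,dy. \tag{A.1}$$

**Proof of Lemma 1.** The $j$th purchase occurs at a stopping time $t_j\le T$. By the definition of $Y$, its price is
$$S_0+\sigma W_{t_j}+\lambda(j-1)+c_j-\delta-\eta.$$
The initial mid-price is $S_0+Y_0-\delta/2-\eta$. Subtract it, use $\mathsf EW_{t_j}=0$, and average over $j$. The same proof applies under Assumption 3. ∎

**Proof of Lemma 2.** The function $I_\theta$ starts at 0, increases on $(0,\theta)$, and then decreases to $-\infty$. So it has a unique positive zero $b>\theta$. Since $\int_0^{3\theta/2}(\theta-x)x\,dx=0$ and $\sinh(\xi x)/x$ is increasing,
$$I_\theta(3\theta/2)=\int_0^{3\theta/2}(\theta-x)\,x\Big[\frac{\sinh\xi x}x-\frac{\sinh\xi\theta}\theta\Big]dx\le0.$$
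Hence $b\le3\theta/2$.

The integrand defining $D_\theta$ is continuous and nonnegative, extends smoothly to $z=0$, and vanishes for $z\ge b$. This gives the sign and zeros of $D_\theta$ and shows that it is continuously differentiable. Differentiating twice,
$$D_\theta''=\xi^2D_\theta-\frac{2\mu}{\sigma^2}\,\frac{(I_\theta^+)'(y)}{\sinh\xi y}.$$
This is (4), and its right side is bounded. ∎

The next lemma holds under Assumption 3, and hence also in the model of Section 2. Fix $\theta\in[0,\delta]$. Let $w_0\ge w_1\ge\cdots$ be uniformly bounded, $\Lambda$-Lipschitz functions on $[0,L]$, each with a Lipschitz derivative.

Let $d_t$ be $\mu_t$ plus the total cancellation intensity of the $k_t$ orders ahead of the trader. At $(y,k)=(Y_t,k_t)$, define the drift
$$\mathcal A_t:=\frac{\sigma_t^2}2w_k''(y)+\begin{cases}d_t\,\big(w_{k-1}(y)-w_k(y)\big),&k\ge1,\\ \mu_t\,(\theta-y),&k=0.\end{cases}$$
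The *reset differences* are $w_{k'}(\delta)-w_k(0)$ and $w_{k'}(2\eta)-w_k(L)$, where $k$ is arbitrary and $k'$ is any position possible just after a price change. Put $Z_t:=U_t+w_{k_t}(Y_t)$.

**Lemma 4 (Test Functions).** *Let $\bar\rho$ be a constant.*

*(a) Suppose the reset differences are nonpositive and $\mathcal A_t\le\bar\rho$. Then $Z_t-\lambda\Lambda X_t-\bar\rho t$ is a supermartingale under every admissible policy and every stacking policy with unlimited demand.*

*(b) Consider a stacking policy with threshold $b$, stopped on completion and without its final market orders. Suppose the reset differences are nonnegative, $w_0(y)=w_1(y)$ for $y\ge b$, and $\mathcal A_t\ge\bar\rho$ in the states visited. Then $Z_t+\lambda\Lambda X_t-\bar\rho t$, stopped likewise, is a submartingale. The same holds for the thin policy if $\mu_t(w_0-w_1)(y)$ is subtracted from $\mathcal A_t$ when $k=0$.*

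**Proof.** Between events, Itô's formula gives the second-derivative term of $\mathcal A_t$ and a local martingale. Every jump of $Z$ is a succession of the following steps.

1. An outside order ahead of the trader leaves, or a passive fill adds $\theta-Y$ to $U$. The compensator of these steps is the remaining term of $\mathcal A_t$.
2. A market purchase adds $\theta-Y-\delta\le0$ to $U$.
3. The position changes in some other way, without a price change. Because new orders join the back, this change is an increase, and $w$ does not rise.
4. The diffusion reaches $0$ or $L$, and $w$ changes by a reset difference.
5. A purchase lowers $Y$ from $y$ by $\lambda$. If $y>\lambda$, then $w$ changes by at most $\lambda\Lambda$ in absolute value. Otherwise it changes by $w_{k'}(\delta+y-\lambda)-w_k(y)$, which differs from a reset difference by at most $\Lambda(\lambda-y)+\Lambda y=\lambda\Lambda$.

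The process in (a) is therefore a local supermartingale.

In (b), step 2 does not occur. Step 3 occurs when the trader cancels at $Y\ge b$, which leaves $w$ unchanged. Under the thin policy it also occurs at each fill, and the subtracted term compensates this. So the process in (b) is a local submartingale.

On bounded intervals both processes are dominated by a constant times $1+X_T$. This is integrable, because $X_T$ is bounded by $C$ or by the number of market sell orders. ∎

**Proof of Lemma 3.** The map $\theta\mapsto I_\theta(z)^+$ is the positive part of an affine function, so $\rho$ is convex. For $z\ne b(\theta)$ its derivative is $\mathbf 1\{z<b(\theta)\}(\cosh\xi z-1)/\xi$. Dominated convergence shows that $\rho$ is continuously differentiable, with $\rho(0)=\rho'(0)=0$.

*Construction.* Let $P_t$ be the semigroup of $\sigma W$ killed outside $(0,L)$. Write $D=D_\theta$ and $b=b(\theta)$, and define
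$$u_1:=G(\nu D),\qquad u_0:=u_1+D,\qquad u_k:=\mathsf E\,P_{\tau_k}u_1\quad(k\ge2).$$
All of these vanish at $0$ and $L$. The function $P_tu_1=\int_t^\infty P_s(\nu D)\,ds$ decreases in $t$, so $u_0\ge u_1\ge u_2\ge\dots\ge0$. By the resolvent equation for $k\ge2$, and by (A.1) and (4) for $k\le1$,
$$\frac{\sigma^2}2u_k''+(\mu+\gamma k)(u_{k-1}-u_k)=0\quad(k\ge1),\qquad\frac{\sigma^2}2u_0''=-\mu(\theta-y)\mathbf 1\{y<b\}. \tag{A.2}$$
By (5), $\rho\bar\tau=\int u_1\,d\omega=\frac12\big(u_Q(\delta)+u_Q(2\eta)\big)$. Set
$$w_k(y):=u_k(y)-\rho\,\frac{y(L-y)}{\sigma^2}+\beta y,\qquad\beta:=\frac{u_Q(2\eta)-u_Q(\delta)}{2\delta}.$$
Then $w_Q(\delta)=0=w_k(0)$ and $w_Q(2\eta)=\beta L=w_k(L)$, so the reset differences vanish. By (A.2), $\mathcal A_t=\rho$ except when $k=0$ and $y\ge b$. There $\mathcal A_t=\rho+\mu(\theta-y)\le\rho$. The stacking policy with threshold $b$ spends no time in those states, and $w_0=w_1$ for $y\ge b$.

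*Lipschitz constant.* Let $\Lambda_0:=\mu\theta^2/\sigma^2$. The positive and negative parts of $(\theta-y)\mathbf 1\{y<b\}$ each have integral at most $\theta^2/2$, and $u_0'$ vanishes somewhere. Hence $|u_0'|\le\Lambda_0$.

For $k\ge1$, $u_k$ is concave by (A.2), lies between $0$ and $u_0$, and vanishes at both endpoints. So $|u_k'|\le\Lambda_0$ as well. It follows that $u_Q(\delta)$ and $u_Q(2\eta)$ lie in $[0,\Lambda_0y_*]$, which gives
$$|\beta|\le\frac{\Lambda_0}2,\qquad\frac{\rho L}{\sigma^2}\le\frac{\Lambda_0y_*L}{2\eta\delta}\le2\Lambda_0.$$
We may thus take $\Lambda=4\Lambda_0$. Then $\lambda\Lambda=\varepsilon\theta^2$ and $|w_k|\le\Lambda L$, and Lemma 4 gives (6) and (7). ∎

**Proof of Theorem 1.** Part (a) follows from (6) with $X_T=C$, by dividing by $C$ and maximizing over $\theta$.

*Part (b).* Under the stacking policy with threshold $b(\theta)$ and unlimited demand, $(Y,k)$ is a Markov process that regenerates at each downtick. A downtick must occur in any unit interval that contains no market sell order and over which $\sigma W$ falls by $L$. The time to regeneration therefore has geometric tails, uniformly in the initial state.

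By the renewal-reward theorem, the number of fills and their total excess cost, divided by $T$, converge to constants $r(\theta)$ and $e(\theta)\ge0$. Both totals are dominated by a multiple of a Poisson count, so the convergence holds in $L^1$. By (7),
$$e(\theta)\le(\theta+\varepsilon\theta^2)\,r(\theta)-\rho(\theta). \tag{A.3}$$
In particular $r(\delta)\ge\rho(\delta)/(\delta+\varepsilon\delta^2)\ge v$, while $r(0)=0$.

Bisection of $[0,\delta]$ gives sequences $\theta_n^-,\theta_n^+$ with a common limit $\theta^*$ such that $r(\theta_n^-)<v\le r(\theta_n^+)$. Choose $a_n\in[0,1]$ with $a_nr(\theta_n^+)+(1-a_n)r(\theta_n^-)=v$. Use threshold $b(\theta_n^+)$ until time $a_nT$ and $b(\theta_n^-)$ afterwards.

Stopping at $C$ shares can only reduce the total excess cost. The final market orders add at most $(L+\delta)\,\mathsf E(C-X_T)^+=o(T)$, where $X$ refers to unlimited demand. Thus
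$$\limsup H(C,T)\le\frac{a_ne(\theta_n^+)+(1-a_n)e(\theta_n^-)}v.$$
Apply (A.3) and let $n\to\infty$. The resulting bound is $\theta^*+\varepsilon\theta^{*2}-\rho(\theta^*)/v\le h_+(v)$.

*Part (c).* When $\lambda=0$, (6) and (7) give $\rho(\theta')\ge\theta'r(\theta)-e(\theta)$ for $\theta,\theta'\in[0,\delta]$, with equality at $\theta'=\theta$. Hence $r(\theta)=\rho'(\theta)$ on $(0,\delta)$.

If $v<\rho'(\delta)$, choose $\theta\in(0,\delta)$ with $\rho'(\theta)=v$. The limiting cost of its stacking policy is at most $e(\theta)/v=\theta-\rho(\theta)/v\le h_+(v)$, which matches (a).

If $v\ge\rho'(\delta)$, take $\theta\in(0,\delta)$ and $\epsilon>0$. Run the stacking policy with threshold $b(\theta)$. At the first time that $Y\le\epsilon$, also buy $\lfloor(v-r(\theta))T\rfloor$ shares by market order, or all remaining shares if fewer. This time is almost surely finite, and the purchase does not affect $(Y,k)$. The limiting cost is at most
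$$\frac{\theta r(\theta)-\rho(\theta)+(\delta+\epsilon)(v-r(\theta))}v\le\delta+\epsilon-\frac{\rho(\theta)}v.$$
Letting $\theta\uparrow\delta$ and $\epsilon\downarrow0$ gives $\delta-\rho(\delta)/v\le h_+(v)$. ∎

**Proof of Theorem 2.** *Step 1: the density near an uptick.* We have
$$G(x,y)=\frac2{\sigma^2}\big[y(1-x/L)-(y-x)^+\big].$$
The measure $\omega$ is symmetric about $L/2$, so $\int(1-x/L)\,\omega(dx)=q/2$. A Gaussian density at distance $d$ from its mean is at most $1/(d\sqrt{2\pi e})$, whatever its variance. Hence $\omega$ has density at most $1/(2y_*)$ on $(0,y_*/2)$. (If $Q=1$ it has no mass there.) It follows that
$$\frac{2R}{\sigma^2}\,y\Big(1-\frac y{2qy_*}\Big)\le m(y)\le\frac{2R}{\sigma^2}\,y,\qquad0\le y\le y_*/2.$$
If $b=b(\theta)<L$, then $D_\theta(0)=D_\theta(b)=D_\theta'(b)=0$, so $\int_0^byD_\theta''\,dy=0$. Equation (4) then gives $\nu\int yD_\theta\,dy=\mu(\theta b^2/2-b^3/3)$. For all $\theta>0$ define
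$$\rho_0(\theta):=\frac{2R\mu}{\sigma^2}\Big(\frac{\theta b^2}2-\frac{b^3}3\Big).$$
Since $b\le3\theta/2$,
$$\Big(1-\frac\theta{qy_*}\Big)\rho_0(\theta)\le\rho(\theta)\le\rho_0(\theta),\qquad\theta\le y_*/3. \tag{A.4}$$

*Step 2: the function $\Psi$.* Put $x=\xi b$. The equation $I_\theta(b)=0$ reads
$$\xi\theta=t(x):=\frac{x\cosh x-\sinh x}{\cosh x-1}.$$
With $g(x):=t(x)x^2/2-x^3/3$ and $z:=\nu v/(\mu R)$,
$$\theta-\frac{\rho_0(\theta)}v=\frac1\xi\Big(t(x)-\frac{g(x)}z\Big).$$
Differentiation gives
$$t'=(x-t)\coth\frac x2>0,\qquad g'=t'\cdot\Big(\frac{x^2}2-x\tanh\frac x2\Big).$$
The last factor increases from $0$ to $\infty$. So the maximum over $\theta>0$ is attained at the $x$ specified in (8). Using $t\tanh(x/2)=x\coth x-1$, the value of $t-g/z$ there is $\Psi(z)$. Thus
$$F:=F(v)=\max_{\theta>0}\{\theta-\rho_0(\theta)/v\}. \tag{A.5}$$
As $x\to0$, $z\sim x^4/24$ and $\Psi\sim8x/15$. As $x\to\infty$, $z\sim x^2/2$ and $\Psi\sim2x/3$. This proves (10).

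*Step 3: $\rho_0(\theta)/\theta^3$ is nondecreasing.* The ratio $\theta/b$ is the mean of the density proportional to $\sinh(xu)$ on $u\in[0,1]$. These densities increase with $x$ in likelihood ratio order, because $s\coth s$ is increasing. Hence $s:=b/\theta>1$ decreases with $\theta$. The claim follows because $\rho_0/\theta^3$ is proportional to $s^2/2-s^3/3$, which decreases for $s\ge1$.

*Step 4: the two bounds.* Put $\theta_1:=4\sqrt{1+\varepsilon\delta}\,F$. The hypothesis $KF\le1$ gives $\zeta:=\theta_1/(qy_*)\le1/4$, so (A.4) applies on $[0,\theta_1]$.

Let $\theta_0$ be the maximizer in (A.5). By Step 3, $v=\rho_0'(\theta_0)\ge3\rho_0(\theta_0)/\theta_0$. Therefore $\theta_0\le3F/2\le\theta_1$, and
$$h_-(v)\ge F-\varepsilon\theta_0^2\ge F-KF^2.$$

Next, (A.5) gives $\rho_0(2F)\ge vF$. By Step 3 and (A.4),
$$\frac{\rho(\theta_1)}v\ge\frac34\Big(\frac{\theta_1}{2F}\Big)^3F\ge(1+\varepsilon\delta)\,\theta_1.$$
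By convexity, $\rho(\theta)/v\ge(1+\varepsilon\delta)\theta$ on $[\theta_1,\delta]$. At $\theta=\delta$ this is the hypothesis of Theorem 1(b). It also shows that the expression defining $h_+$ is nonpositive on $[\theta_1,\delta]$. On $[0,\theta_1]$ that expression is at most
$$(1-\zeta)\Big(\theta-\frac{\rho_0(\theta)}v\Big)+\zeta\theta_1+\varepsilon\theta_1^2\le F+KF^2.$$
Parts (a) and (b) of Theorem 1 now give (9). ∎

**Proof of Corollary 1.** Part (a) follows from (9) and (10). In (b), $\varepsilon$ does not depend on $n$. The drain time has mean $\sum_{j=2}^{nQ}(n\mu+\gamma j)^{-1}\to t_{\rm drain}$ and variance $O(1/n)$. Hence $R\to R_\infty>0$, and $K$ converges to a finite limit. Since $z=\phi(n\mu+\gamma)/R\to\infty$, (10) gives $F\to\frac23\sigma\sqrt{\phi/R_\infty}$. For small $\phi$, (9) applies for all large $n$, and its right side has a limit of order $\phi$. ∎

**Proof of Theorem 3.** Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$, and constants denoted $c$, depend only on $\Gamma$. Note that $L\asymp\eta\asymp\delta$ and $\bar\tau\asymp\delta^2/\sigma^2$. Define
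$$\varrho:=\frac{\mu\theta^3}{\delta^2}\min\Big\{1,\frac{\nu\theta^2}{\sigma^2}\Big\}.$$
For $\theta=sf$, the definition of $f$ gives
$$\varrho\le s^2\theta v\quad(s\le1),\qquad\varrho\ge s^2\theta v\quad(s\ge1). \tag{A.6}$$
We apply Lemma 4 to functions of the form $w_k=u_k-a\,y(L-y)$, where $u_k(0)=u_k(L)=0$. The quadratic term adds $a\sigma_t^2$ to the drift and subtracts $2\eta\delta a$ from each reset difference. All our test functions will have $\Lambda\lesssim\mu\theta^2/\sigma^2$, so that $\lambda\Lambda\lesssim\theta^2/\delta$.

*Lower bound.* Take $\theta=sf$, with $s\le1$ small enough that $\frac32\Gamma^4s\delta\le y_*$. We first construct $u_k$ with nonpositive drift.

If $\nu\theta^2>\sigma^2$, let $u_k:=G\big(\Gamma^2\mu(\theta-y)^+\big)$ for every $k$. Its second-derivative term is at most $-\Gamma\mu(\theta-y)^+$, so its drift is nonpositive.

If $\nu\theta^2\le\sigma^2$, let $b:=\frac32\Gamma^4\theta$ and
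$$\tilde D(y):=\frac{\mu}{3\Gamma^2\sigma^2}\,y\,\big((b-y)^+\big)^2,\qquad u_k:=G(\Gamma^2\nu\tilde D)\quad(k\ge1),\qquad u_0:=u_1+\tilde D.$$
For $k\ge2$ the drift is nonpositive by concavity. For $k=1$ it is at most $(d_t-\Gamma\nu)\tilde D\le0$. For $k=0$ and $y\ge b$ it is at most $\mu_t(\theta-y)\le0$. For $k=0$ and $y<b$, put $p_t:=\mu\sigma_t^2/(\Gamma^2\sigma^2)$, so that $p_t\le\mu_t\le\Gamma^4p_t$. The drift is then at most
$$p_t\,(y-\Gamma^4\theta)+\mu_t(\theta-y)\le0.$$

In both cases (A.1) gives $\max u_1\lesssim\varrho\bar\tau$ and $|u_k'|\lesssim\mu\theta^2/\sigma^2$. Choose $a:=\max u_1/(2\eta\delta)$. The reset differences of $w$ are then nonpositive, its drift is $\lesssim\varrho$, and $\Lambda\lesssim\mu\theta^2/\sigma^2$. Since $k_0\ge1$, we also have $w_{k_0}(Y_0)-\inf w\lesssim\varrho\bar\tau$. Lemma 4(a), the inequality $T\ge\bar\tau$ and (A.6) give
$$H(C,T)\ge\theta-c\Big(\frac{\theta^2}\delta+\frac{\varrho\,(T+\bar\tau)}C\Big)\ge\theta\,(1-cs-2cs^2).$$
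A small $s$ depending only on $\Gamma$ yields $H(C,T)\ge sf/2$.

*Upper bound: the test function.* Take $\theta=sf$, where $s\ge1$ will depend only on $\Gamma$. We may assume $\theta\le\delta/2$ by enlarging $K_\Gamma$. Use the thin stacking policy with threshold $\theta$, and define
$$A:=\frac\mu{2\Gamma^2(\sigma^2+\nu\theta^2)},\quad\hat D(y):=A\,y\,\big((\theta-y)^+\big)^2,\quad u_1:=G(\nu\hat D/\Gamma^2),\quad u_0:=u_1+\hat D.$$
For $k=1$ the drift is at least $(d_t-\nu/\Gamma)\hat D\ge0$. On $(0,\theta)$ we have $\hat D''\ge-4A(\theta-y)$ and $\hat D\le A\theta^2(\theta-y)/4$. So the modified drift at $k=0$ is at least
$$\frac\mu\Gamma(\theta-y)-2\Gamma\sigma^2A(\theta-y)-2\Gamma\nu\hat D\ge(\theta-y)\Big[\frac\mu\Gamma-2\Gamma A(\sigma^2+\nu\theta^2)\Big]=0.$$

Direct integration gives $u_1(L/2)=\nu A\theta^5/(30\Gamma^2\sigma^2)\asymp\varrho\bar\tau$. By concavity, $u_1(y)\ge a_1\sin(\pi y/L)$ with $a_1:=\frac2\pi u_1(L/2)$. For $k\ge2$ set
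$$u_k:=a_k\sin\frac{\pi y}L,\qquad a_k:=\frac{a_{k-1}}{1+\alpha\Gamma/(\mu+\gamma k)},\qquad\alpha:=\frac{\Gamma\sigma^2\pi^2}{2L^2}.$$
The $u_k$ decrease in $k$. For $k\ge2$ their drift is at least
$$\Big[-\alpha a_k+\frac{\mu+\gamma k}\Gamma(a_{k-1}-a_k)\Big]\sin\frac{\pi y}L=0.$$
Moreover $a_Q\ge a_1\exp(-\alpha\Gamma t_{\rm drain})\gtrsim a_1$.

Choose $a:=a_Q\sin(\pi\delta/L)/(2\eta\delta)$. The reset differences of $w$ are then nonnegative, and its drift is at least $a\sigma^2/\Gamma\gtrsim\varrho$. By (A.1) and $\hat D\le\theta$, we have $|w_k|\lesssim\theta+\varrho\bar\tau$ and $\Lambda\lesssim\mu\theta^2/\sigma^2$.

*Upper bound: completion by time $T$.* Each fill adds at most $\theta+\lambda\Lambda\lesssim\theta$ to $U+\lambda\Lambda X$. Let $n:=\lceil\varrho\bar\tau/\theta\rceil$. Starting from any time, stop when $n$ more shares are filled, the order is complete, or time $T$ is reached. By Lemma 4(b) and optional stopping, the conditional mean of the elapsed time is at most $cn\theta/\varrho$.

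Put $\ell:=2cn\theta/\varrho$ and $N:=\lfloor T/\ell\rfloor$, and consider $N$ consecutive intervals of length $\ell$. Call an interval successful if it contains $n$ fills or the order is complete by its end. By Markov's inequality, each is successful with conditional probability at least $1/2$. Comparison with a binomial variable and Hoeffding's inequality show that at least $N/4$ are successful, except with probability at most $e^{-N/8}$.

By (A.6), $\ell\lesssim\bar\tau+\theta/\varrho\le\bar\tau+T/C$. For large $K_\Gamma$, the hypotheses therefore give $N\ge8\log(\delta/f)\ge1$, and so $e^{-N/8}\le f/\delta$. Also,
$$\frac{nN}4\ge\frac{nT}{8\ell}=\frac{\varrho T}{16c\,\theta}\ge\frac{s^2}{16c}\,C\ge C$$
once $s^2\ge16c$. Thus limit orders complete the purchase with probability at least $1-f/\delta$.

Each passive fill has excess cost at most $\theta$, and each final market purchase at most $L+\delta$. Hence
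$$H(C,T)\le sf+(L+\delta)\,f/\delta\lesssim f.\qquad∎$$
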